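# Active Selection Among k Prediction Models with k − 1 Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how few labels are needed to select, from $k$ given models, one whose expected risk on a finite pool is within a constant factor of the best. No assumption is made about the label distribution. For zero-one or squared loss, $k-1$ labels can be necessary even if one model is perfect. We prove that $k-1$ adaptively chosen labels are also sufficient, with a factor that does not depend on $k$. The best earlier factors known to us at this budget are logarithmic in $k$ for binary zero-one loss and linear in $k$ for squared loss. The result holds for exactly those nonnegative losses that satisfy a relaxed four-point inequality. The factor is large, but depends only on the constant in that inequality. For every other loss, including log loss and hinge loss, no finite budget gives a bounded factor even for two models.

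## 1 Introduction

Suppose that one of $k$ trained models has to be deployed. Their predictions on a pool of test instances are free, but each label must be bought. Sawade, Landwehr, and Scheffer [19] derive a sampling distribution that minimizes the asymptotic variance of the estimated risk difference of two models. For more models, they propose a heuristic mixture of the pairwise distributions. We ask how far the labeling budget for identifying a good model can be lowered by any method.

There is a simple floor. If each of $k-1$ challengers departs from a baseline in its own region, every region has to be inspected. In the absence of noise, $k-1$ labels are also enough: one queries a point of disagreement and discards the models that are wrong [4]. When no model is perfect, however, a single label can mislead, and this budget appears to leave nothing for verification.

Our main result is that a constant-factor guarantee requires no additional label. We construct a randomized procedure that never queries more than $k-1$ labels and returns a model whose expected risk is at most a constant times the lowest risk. It works for every loss that satisfies a relaxed four-point inequality, and we show that this condition is necessary. The constant is too large for the result to be a practical recommendation, and we do not determine its optimal value.

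The closest earlier guarantees come from explainable clustering [5]. With deterministic labels, selecting a model amounts to finding a near neighbor among $k$ points while reading few coordinates of the query. A threshold tree with $k$ leaves reads at most $k-1$ coordinates. For absolute loss, and hence binary zero-one loss, random threshold trees lose a factor of exactly $1+\sum_{j<k}1/j$ in the worst case [12]; see also [18]. No construction with $k$ leaves avoids a factor $(1-o(1))\ln k$ for absolute loss [12] or $\Omega(k)$ for squared loss [8]. For squared loss, volume sampling [6] in the affine hull of the models, followed by rounding to the nearest model, gives a factor $O(k)$ with $k-1$ labels. We remove the dependence on $k$ from both guarantees.

Larger budgets are better understood. Least-squares regression in dimension $k$ can be solved to a factor $1+\varepsilon$ with $O(k/\varepsilon)$ labels [3]. Near neighbors in $\ell_1$ and $\ell_2$ can be found from $\tilde O(k/\mathrm{poly}(\varepsilon))$ coordinates [14]. Other recent work designs query rules for selecting language models [7] or counts the labels needed to certify an exact winner [16]. Our concern is the smallest budget at which any multiplicative guarantee is possible.

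Several of our tools are known. Tournaments with increasingly long matches go back to [10, 9], and treating distant pairs first is used in density estimation [17]. Our reduction to distances adapts Frink's metrization argument [11]. Relaxed triangle inequalities also serve as a sufficient condition in passive learning [15]. The new ingredient is a screening procedure in which every label either eliminates a model at little cumulative risk, or eliminates several and thereby pays for later verification.

Section 2 defines the problem. Section 3 proves the main theorem and applies it to standard losses. Section 4 gives lower bounds, and Section 5 lists what remains open.

## 2 Problem Setting

Let $\mathcal X$ be a finite pool with a known distribution $p(x)$. Let $\mathcal U$ be a space of predictions and $\mathcal Y$ a space of labels. The loss $\ell:\mathcal U\times\mathcal Y\to[0,\infty)$ is measurable in the label. We are given models $f_1,\dots,f_k:\mathcal X\to\mathcal U$ with risks

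$$R[f_i]=\sum_x p(x)\int \ell(f_i(x),y)\,p(\mathrm dy|x).$$

The conditional distribution $p(y|x)$ is unknown and arbitrary. Querying $x$ returns a fresh label drawn from it. Deterministic labels are a special case.

A *procedure with budget $n$* makes at most $n$ queries on every run and returns one of the models, $\hat f$. It may randomize and may adapt its queries to earlier labels. It has *ratio $C$* for $k$ models if

$$\mathbb E\,R[\hat f]\le C\min_i R[f_i] \tag{1}$$

for every pool, every choice of $k$ models, and every $p(y|x)$.

We say that $\ell$ satisfies the *four-point inequality* with constant $\kappa\ge1$ if

$$\ell(v,y)\le\kappa\max\{\ell(v,y'),\ \ell(u,y'),\ \ell(u,y)\} \tag{2}$$

for all predictions $u,v$ and labels $y,y'$. In words, if two predictions are both good for some label, then a label that suits one of them cannot be much worse for the other.

## 3 Active Model Selection

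**Theorem 1** (Selection with $k-1$ Labels). *For every nonnegative loss $\ell$, the following are equivalent.*

1. *For two models, some procedure with a finite budget has a finite ratio.*
2. *The loss satisfies the four-point inequality for some $\kappa$.*
3. *There is a constant $C$ such that, for every $k\ge2$, some procedure with budget $k-1$ has ratio $C$ for $k$ models.*

*In Statement 3, $C$ can be chosen to depend only on $\kappa$.*

The work lies in deriving Statement 3 from Statement 2. We assume Inequality 2 in Lemmas 2 to 6. Section 3.1 replaces the loss by a power of a distance. Section 3.2 gives a tournament that needs two percent more labels than we have. Section 3.3 shows how to save these labels and proves the theorem.

### 3.1 From Losses to Distances

Let $\mathcal U_0$ be the finite set of predictions made on the pool, and put $a=\max\{2,2\log_2\kappa\}$.

**Lemma 2** (Metrization). *There is a pseudometric $\delta$ on the disjoint union of $\mathcal U_0$ and $\mathcal Y$ such that*

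$$\delta(u,y)^a\le\ell(u,y)\le2^a\delta(u,y)^a\qquad(u\in\mathcal U_0,\ y\in\mathcal Y).$$

*Proof.* In the complete bipartite graph on $\mathcal U_0$ and $\mathcal Y$, give edge $(u,y)$ the length $\rho(u,y)=\ell(u,y)^{1/a}$. Let $\delta$ be the infimum of walk lengths, so that $\delta\le\rho$.

By Inequality 2, the edge joining the ends of a three-edge walk is at most $\kappa^{1/a}$ times as long as the walk's longest edge. Applying this twice gives the factor $\kappa^{2/a}\le2$ for every walk of at most five edges between opposite sides.

We show by induction on the number of edges that $\rho(u,y)\le2\Lambda$ for every walk of length $\Lambda$ between $u$ and $y$. Choose an edge such that the parts before and after it each have length at most $\Lambda/2$. By induction, a part with an odd number of edges can be replaced by one edge of length at most $\Lambda$. In a part with a positive even number of edges, keep the first edge and replace the rest in the same way. The resulting walk has at most five edges, each of length at most $\Lambda$. Hence $\rho(u,y)\le2\Lambda$, and therefore $\rho\le2\delta$. □

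The function $\delta(u,y)=\min_{v\in\mathcal U_0}(\delta(u,v)+\rho(v,y))$ is measurable in $y$. We identify models with their indices and write

$$\delta_x(i,j)=\delta(f_i(x),f_j(x)),\qquad d(i,j)=\sum_xp(x)\,\delta_x(i,j)^a,\qquad r_i=\mathbb E\,\delta(f_i(x),y)^a.$$

The separations $d(i,j)$ are known without labels. Lemma 2 and the triangle inequality give

$$r_i\le R[f_i]\le2^ar_i,\qquad r_j\le2^{a-1}\big(r_i+d(i,j)\big). \tag{3}$$

If one risk is infinite then all are, and there is nothing to prove. We therefore assume finite risks. Models with $d(i,j)=0$ have $r_i=r_j$, so we keep one model from each such class and assume $d(i,j)>0$ for $i\ne j$.

### 3.2 Duels and Tournaments

A *duel of length $n$* between $i$ and $j$ draws $n$ instances independently from

$$q(x)=p(x)\,\delta_x(i,j)^a/d(i,j).$$

This generalizes the distributions *active*$_{\ne}$ and *active*$_0$ of [19]. For each instance and its label, define

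$$\xi=\frac{\delta(f_i(x),y)}{\delta_x(i,j)},\qquad \zeta=\frac{\delta(f_j(x),y)}{\delta_x(i,j)},\qquad Z=\xi^a-\zeta^a.$$

Model $i$ wins if the sample mean $\bar Z$ is negative, and otherwise $j$ wins.

**Lemma 3** (Duel). *The winner $w$ satisfies $\mathbb E\,r_w\le(1+c\,n^{-1/a})\min\{r_i,r_j\}$, where $c$ depends only on $a$.*

*Proof.* Counting ties as mistakes, we may assume $r_i<r_j$ by symmetry. Instances with $\delta_x(i,j)=0$ contribute equally to both risks. Thus

$$\gamma:=-\mathbb EZ=\frac{r_j-r_i}{d(i,j)},\qquad \lambda:=\mathbb E\,\xi^a\le\frac{r_i}{d(i,j)}.$$

It suffices to show that $\gamma\Pr(\bar Z\ge0)\le c\lambda n^{-1/a}$.

Put $b=a/(a-1)\in(1,2]$. The inequality of von Bahr and Esseen [2] states that $\mathbb E|\sum V_l|^b\le2\sum\mathbb E|V_l|^b$ for independent centered variables. For the mean of $n$ independent copies of any $V$ with finite $b$-th moment, it gives

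$$\mathbb E|\bar V-\mathbb EV|^b\le8\,n^{1-b}\,\mathbb E|V|^b. \tag{4}$$

The triangle inequality gives $|\xi-\zeta|\le1\le\xi+\zeta$. In particular, $|Z|\le a(1+\xi)^{a-1}$. If $\xi\le1/(4a)$, then $Z\le\xi-(1-a\xi)\le-1/2$.

It follows that $Z'=\max\{Z+1/2,0\}$ vanishes for $\xi\le1/(4a)$ and is otherwise at most a constant times $\xi^{a-1}$. Hence there is $c_1\ge1$, depending only on $a$, such that $\mathbb EZ'\le c_1\lambda$ and $\mathbb E(Z')^b\le c_1\lambda$.

Suppose first that $\lambda\le1/(4c_1)$. Then $\gamma\le\mathbb E(1+\xi)^a\le2^a$, and $\bar Z\ge0$ implies $\bar Z'-\mathbb EZ'\ge1/4$. Markov's inequality and Inequality 4 give

$$\gamma\Pr(\bar Z\ge0)\le2^a\cdot128\,c_1\lambda\,n^{1-b}\le2^{a+7}c_1\lambda\,n^{-1/a}.$$

Suppose instead that $\lambda>1/(4c_1)$. Since $\mathbb E|Z|^b\le a^b2^a(1+\lambda)$ and $(1-b)/b=-1/a$, Inequality 4 gives

$$\gamma\Pr(\bar Z\ge0)\le\mathbb E|\bar Z-\mathbb EZ|\le8a2^a(1+\lambda)n^{-1/a}\le8a2^a(1+4c_1)\lambda\,n^{-1/a}.\qquad\square$$

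**Lemma 4** (Tournament). *From any $N$ models, one can select a model $w$ with $\mathbb E\,r_w\le c'\min_ir_i$ using at most $N-1+\lfloor N/50\rfloor$ labels. The constant $c'$ depends only on $a$.*

*Proof.* In round $l=1,2,\dots$, pair up the remaining models, leaving at most one unpaired. Each pair plays a duel of length $n_l=1+\lfloor(3/2)^l/300\rfloor$, and the loser leaves.

There are $N-1$ duels. Round $l$ starts with $\lceil N/2^{l-1}\rceil$ models and has at most $N/2^{l-1}$ duels. The number of labels beyond one per duel is therefore an integer bounded by

$$\sum_{l\ge1}\frac{2N}{300}\Big(\frac34\Big)^l=\frac N{50}.$$

Apply Lemma 3 to the best model entering round $l$. In conditional expectation, the lowest remaining risk grows by a factor of at most $1+cn_l^{-1/a}$. The product $c'$ of these factors over all $l$ is finite because $n_l\ge(3/2)^l/300$. □

### 3.3 Screening

Screening reduces the $k$ models to a shortlist $F$. It has to save $\lfloor|F|/50\rfloor$ labels, relative to spending one label per discarded model. It also has to keep a model close to the best one.

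A *probe* is a pair $\omega=(x,t)$ of an instance and a tolerance $t>0$. Let $\mu$ be the product of $p$ and the measure $at^{a-1}\mathrm dt$. To *probe a region* $S$, draw $\omega$ from $\mu$ restricted to $S$ and normalized, and query the label $y$ of $x$. Model $i$ *errs* if $\delta(f_i(x),y)>t$. Let $e_i(\omega)$ be the probability of this event given $\omega$. Integrating over $t$ shows that

$$\int e_i\,\mathrm d\mu=r_i. \tag{5}$$

Models $i$ and $j$ *conflict* at $\omega$ if $\delta_x(i,j)>2t$. They *conflict strongly* if $\delta_x(i,j)>4t$. We use three immediate facts.

- **(F1)** Of two conflicting models, at least one errs, whatever the label.
- **(F2)** If $i$ and $j$ conflict strongly, then every model conflicts with $i$ or with $j$.
- **(F3)** The probes at which $i$ and $j$ conflict strongly have measure $4^{-a}d(i,j)$.

The procedure maintains a set $A$ of undecided models. The following quantities are recomputed from $A$ in every iteration.

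- The *scale* $D$ is the integer power of two with $D/2<\max_{i,j\in A}d(i,j)\le D$. A *phase* is a maximal run of iterations with the same scale.
- $M$ is a largest collection of disjoint pairs in $A$ with $d(i,j)>D/2$, and $K=|M|\ge1$.
- $m(\omega)$ is the number of pairs in $M$ that conflict strongly at $\omega$.
- $G_\omega$ is the graph of conflicts on $A$, and $\tau(\omega)$ is the size of its smallest vertex cover. By (F1), at least $\tau(\omega)$ members of $A$ err at $\omega$.

The regions to be probed are

$$S_j=\{\omega:\ \tau(\omega)\le2,\ \deg_{G_\omega}(j)\ge|A|/2\}\quad(j\in A),\qquad S_*=\{\omega:\ \tau(\omega)\ge3,\ m(\omega)\ge1\}.$$

They have finite measure, because each of their probes has a conflict.

For $\omega\in S_*$, (F2) shows that every $i\in A$ has a neighbor in $G_\omega$. Let $\nu_\omega(i)$ be the neighbor that minimizes $d(i,\cdot)$, with ties broken by a fixed order on unordered pairs. The edges $\{i,\nu_\omega(i)\}$ form a forest. Indeed, the last edge of a cycle in the resulting order would be chosen by neither of its endpoints.

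Finally, put $\theta=4^{-a}/6$.

---

**Algorithm 1** Screening

---

Start with $A=\{1,\dots,k\}$ and $F=\emptyset$. Set a counter $\sigma$ to zero at the start of each phase. While $|A|\ge5$, perform the first applicable step.

1. **Transfer.** If $\sigma\ge K$, move the $2K$ models of $M$ from $A$ to $F$.
2. **Sparse step.** If $\mu(S_j)\ge\theta D$ for some $j\in A$, probe $S_j$. If $j$ errs, discard $j$. Otherwise, discard the neighbors of $j$ in $G_\omega$, move the rest of $A$ to $F$, and stop.
3. **Dense step.** Probe $S_*$. Properly two-color the forest of $\nu_\omega$, and choose a color that contains at least half of the erring members of $A$. Let $Q$ be the erring models of that color. Discard $Q$, move $\nu_\omega(Q)$ from $A$ to $F$, and add $m(\omega)$ to $\sigma$.

At the end, move any remaining members of $A$ to $F$ and return $F$.

---

We first check that the dense step is well defined. By (F3), a pair $\{i,j\}\in M$ conflicts strongly on measure greater than $3\theta D$. At each such probe, (F2) shows that $i$ or $j$ has degree at least $|A|/2$. Those probes with $\tau\le2$ thus lie in $S_i\cup S_j$. This union has measure below $2\theta D$ when no sparse step applies. Summing over $M$ gives $\int_{S_*}m\,\mathrm d\mu\ge K\theta D$. Hence $\mu(S_*)>0$, and the drawn probe satisfies

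$$\mathbb E\Big[\frac{m(\omega)}K\ \Big|\ \text{past}\Big]\ge\frac{\theta D}{\mu(S_*)}. \tag{6}$$

The sets $Q$ and $\nu_\omega(Q)$ are disjoint because their colors differ. By (F1), at least $\max\{3,m(\omega)\}$ models err, so

$$|Q|\ge\max\{2,\ m(\omega)/2\}. \tag{7}$$

Every iteration shrinks $A$, so the algorithm terminates. Every iteration also either moves a model to $F$ or leaves $A$ nonempty. Consequently, the final shortlist meets every nonempty set $A$ that occurs during the run.

**Lemma 5** (Saved Labels). *On every run, Algorithm 1 uses at most $k-|F|-\lfloor|F|/50\rfloor$ labels.*

*Proof.* Each step that queries a label discards at least one model. Let $L$ be the total number of models discarded in steps that discard at least two. The number of labels is then at most $k-|F|-L/2$.

A dense step adds at most $|Q|$ models to $F$. A sparse step that stops the algorithm discards at least $|A|/2>2$ models and adds at most as many. Together, these steps add at most $L$ models.

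A transfer ends its phase, because $M$ is maximal. It adds $2K\le2\sigma$ models. By Inequality 7, $\sigma$ is at most twice the number of models discarded in the dense steps of that phase. All transfers therefore add at most $4L$ models.

At most four more models are added at the end, so $|F|\le5L+4$. It follows that

$$\frac L2\ge\max\Big\{0,\frac{|F|-4}{10}\Big\}\ge\Big\lfloor\frac{|F|}{50}\Big\rfloor.\qquad\square$$

**Lemma 6** (Quality of the Shortlist). *For every model $i$,*

$$\mathbb E\min_{j\in F}d(i,j)\le36\cdot4^a\,r_i.$$

*Proof.* Let $W=\min_{j\in F}d(i,j)$. It vanishes unless $i$ is discarded. A model is discarded only if it errs at the drawn probe; for the neighbors discarded in a sparse step, this follows from (F1).

Index the iterations by $s$. Write $A_s,D_s,K_s$ for the values at the start of iteration $s$, and $\Omega_s$ for the region it probes. These are determined by the past.

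*Sparse steps.* If $i$ is discarded in sparse step $s$, then $W\le D_s$ because $F$ meets $A_s$. These steps contribute to $\mathbb EW$ at most

$$\mathbb E\sum_{s\text{ sparse}}\frac{D_s}{\mu(\Omega_s)}\int_{\Omega_s}e_i\,\mathrm d\mu\ \le\ \frac1\theta\int e_i(\omega)\ \mathbb E\big|\{s\text{ sparse}:\omega\in\Omega_s\}\big|\ \mu(\mathrm d\omega).$$

Fix $\omega$ and suppose that $\omega\in\Omega_s=S_j$. Model $j$ has degree at least three in $G_\omega$. Thus $1\le\tau(\omega)\le2$, and $j$ belongs to every smallest vertex cover. Whichever probe is drawn, the step either stops the algorithm or discards $j$, which lowers $\tau(\omega)$.

Since $\tau(\omega)$ never increases, $\omega$ lies in the region of at most two sparse steps. By Equation 5, sparse steps contribute at most $2r_i/\theta$.

*Dense steps.* Call step $s$ *relevant to $\omega$* if it is dense, $i\in A_s$, and $\omega\in\Omega_s$. For such a step define

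$$h_s(\omega)=\min\{d(i,j):\ j\in A_s\text{ conflicts with }i\text{ at }\omega\}\le D_s,$$

and otherwise put $h_s(\omega)=0$. If the step draws $\omega$ and discards $i$, then $\nu_\omega(i)$ enters $F$, so $W\le h_s(\omega)$.

Let $m_s$ be the amount that step $s$ adds to $\sigma$. The function $h_s$ is determined by the past, so Inequality 6 bounds the contribution of the dense steps by

$$\mathbb E\sum_{s\text{ dense}}\frac1{\mu(\Omega_s)}\int h_se_i\,\mathrm d\mu\ \le\ \frac1\theta\int e_i(\omega)\ \mathbb E\Big[\sum_{s\text{ dense}}\frac{h_s(\omega)}{D_s}\,\frac{m_s}{K_s}\Big]\,\mu(\mathrm d\omega). \tag{8}$$

We show that the sum in brackets is at most four on every run.

Consider a phase that has a dense step, and let $z$ be its last one. Within the phase, $K_s$ does not increase. The counter was below $K_z$ at the start of step $z$, since otherwise a transfer would have occurred. Also $m_z\le K_z$. Summing over the dense steps of the phase gives

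$$\sum_s\frac{m_s}{K_s}\le\frac{\sum_{s<z}m_s}{K_z}+\frac{m_z}{K_z}\le2. \tag{9}$$

Now fix $\omega$. If no step is relevant to it, the sum vanishes. Otherwise, let $D'$ be the scale of the last relevant step. Because $A_s$ shrinks, $h_s(\omega)$ does not decrease along the relevant steps. Hence $h_s(\omega)\le D'$ at all of them. Their scales lie in $\{D',2D',4D',\dots\}$, and each scale has at most one phase. By Inequality 9, the sum in brackets is at most $2\sum_{l\ge0}2^{-l}=4$.

Dense steps therefore contribute at most $4r_i/\theta$. In total, $\mathbb EW\le6r_i/\theta=36\cdot4^ar_i$. □

*Proof of Theorem 1.* Statement 3 implies Statement 1 by taking $k=2$.

Assume Statement 2. Run Algorithm 1, and then run the tournament of Lemma 4 on $F$ with fresh queries. By Lemma 5, the total number of labels is at most

$$\big(k-|F|-\lfloor|F|/50\rfloor\big)+\big(|F|-1+\lfloor|F|/50\rfloor\big)=k-1.$$

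Inequalities 3 together with Lemmas 4 and 6 give

$$\mathbb E\,R[\hat f]\le2^ac'\ \mathbb E\min_{j\in F}r_j\le2^{2a-1}c'\,(1+36\cdot4^a)\min_iR[f_i].$$

This proves Statement 3, with a constant that depends only on $\kappa$.

Finally, assume Statement 1 with budget $n\ge1$ and ratio $C$. Fix $u,v,y,y'$, and let $B$ be the maximum on the right of Inequality 2. Take a uniform pool $\{x_1,x_2\}$. For $j=1,2$, let $f_j$ predict $u$ at $x_j$ and $v$ at the other instance.

When all answers are $y'$, the procedure returns one of the models with probability at least $1/2$. By symmetry, let it be $f_2$. Now let the label of $x_1$ be $y$ with probability $\eta=1/(2n)$ and $y'$ otherwise. Let the label of $x_2$ always be $y'$. Then

$$R[f_1]\le B,\qquad R[f_2]\ge\tfrac12\eta\,\ell(v,y).$$

The procedure returns $f_2$ with probability at least $(1-\eta)^n/2\ge1/4$. Inequality 1 gives $\ell(v,y)\le16nCB$, which proves Statement 2. □

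### 3.4 Standard Loss Functions

**Derivation 7** (The Two Classes of Losses). *Budget $k-1$ gives a ratio independent of $k$ for zero-one loss with any number of classes, every metric loss, and squared, Brier, Huber, and pinball loss. No finite budget gives a finite ratio for two models under log loss with predictions in $(0,1)$, hinge loss with real predictions, or $\varepsilon$-insensitive loss with $\varepsilon>0$.*

*Proof.* Inequality 2 holds whenever $\ell$ is a nondecreasing function $\varphi$ of a metric with $\varphi(3s)\le\kappa\varphi(s)$. This gives $\kappa=1$ for zero-one loss, $\kappa=3$ for metrics, and $\kappa=9$ for squared, Brier, and Huber loss. Pinball loss at a fixed level in $(0,1)$ is within constant factors of absolute loss.

The other three losses violate Inequality 2 for every $\kappa$.

- For log loss, take $u=1/2$, $y=1$, $y'=0$, and $v\to0$.
- For hinge loss, take $u=0$, $y=-1$, $y'=1$, and $v\to\infty$.
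- For $\varepsilon$-insensitive loss, take $u=0$, $y=-\varepsilon$, $y'=\varepsilon$, and $v=2\varepsilon$. □

The theorem also shows that the growing price of explainable clustering [12, 8] comes from limiting the number of leaves. It disappears if only the number of features examined is limited to $k-1$.

**Corollary 8** (Clustering from $k-1$ Features). *Fix $k$ centers and a finite data set in a real coordinate space. For either $k$-medians or $k$-means cost, there is a deterministic rule that adaptively reads at most $k-1$ coordinates of each point and assigns it to a center. Its cost is at most an absolute constant times that of assigning each point to its nearest center.*

*Proof.* Regard the coordinates as a uniform pool, the centers as models, and a data point as deterministic labels. Apply Theorem 1 with absolute or squared loss and sum over the data. Then fix a random seed whose total cost is at most the expectation. □

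## 4 Lower Bounds

### 4.1 The Budget and the Ratio

The first bound uses the standard star configuration of active learning [13].

**Proposition 9** (Necessity of $k-1$ Labels). *For zero-one or squared loss, no procedure with budget $k-2$ has a finite ratio. For $k\ge3$, neither does any procedure that makes a fixed number of independent draws from a sampling distribution.*

*Proof.* Take a uniform pool $x_1,\dots,x_{k-1}$. Let $f_i$ be the indicator of $x_i$ for $i<k$, and let $f_k=0$. When all labels are zero, a finite ratio forces the output $f_k$ almost surely.

Suppose that on these labels some $x_i$ is left unqueried with positive probability. On the labels $y=f_i(x)$, the procedure then returns $f_k$ with positive probability, although $R[f_i]=0<R[f_k]$. Both kinds of procedure leave some instance unqueried with positive probability. □

**Proposition 10** (A Lower Bound on the Ratio). *For binary zero-one loss, every procedure with budget $k-1$ has ratio at least $3-2/k$.*

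*Proof.* Take a uniform pool $x_1,\dots,x_k$, and let $f_i$ be the indicator of $x_i$. Under $P_i$, the label of $x_i$ is zero with probability $\eta<1$ and one otherwise. All other labels are zero. Model $i$ has risk $\eta/k$, and every other model has risk $(2-\eta)/k$.

Run the procedure on all-zero answers. Let $N_i$ count its queries of $x_i$, and let $J$ be its output. Conditioning on its random seed gives, with $0^0=1$,

$$P_i(\hat f\ne f_i)\ge\mathbb E\big[\eta^{N_i}\mathbf 1\{J\ne i\}\big].$$

If the ratio is finite, taking $\eta=0$ shows that $N_i\ge1$ for all $i\ne J$ almost surely. The budget then forces $N_i=1$ for all these $i$.

Summing over $i$, some $P_i$ has error probability at least $\eta(k-1)/k$. For $\eta>0$, the ratio is therefore at least $1+(2-2\eta)(k-1)/k$. Let $\eta\to0$. □

### 4.2 The Role of Adaptivity

A procedure is *nonadaptive* if it chooses all its queries, with any joint distribution, before seeing a label. Such procedures cannot achieve Theorem 1 in general.

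**Proposition 11** (Nonadaptive Designs). *For the loss $|u-y|^\beta$ with $\beta>2$, every nonadaptive procedure with budget $k-1$ has ratio at least $(k-1)^{\beta-1}/k$.*

*Proof.* On the uniform pool $\{1,\dots,k\}$, let $f_i(x)=\mathbf 1\{x\le i\}-i/k$, and write $f_0=f_k$. Then $f_i(x)-f_{i-1}(x)=\mathbf 1\{x=i\}-1/k$.

Some instance $i$ is omitted with probability at least $1/k$. On the labels $y=f_{i-1}(x)$, a finite ratio forces the output $f_{i-1}$. Change only the label of $i$, to $f_i(i)$. The output is still $f_{i-1}$ with probability at least $1/k$, while now

$$\frac{R[f_{i-1}]}{R[f_i]}=\frac{(1-1/k)^\beta}{(k-1)k^{-\beta}}=(k-1)^{\beta-1}.\qquad\square$$

## 5 Conclusion

For losses that satisfy the four-point inequality, $k-1$ adaptive queries select a model whose expected risk is within a constant factor of the best of $k$. For all other losses, no finite budget achieves this even for two models. For zero-one and squared loss, the best ratio is infinite with $k-2$ labels and bounded independently of $k$ with one label more.

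Two questions remain open. The first is the best constant for zero-one loss: our upper bound is far above the lower bound $3-2/k$. The second is whether a nonadaptive design with $k-1$ labels can have a constant ratio for zero-one or squared loss, which Proposition 11 does not cover.
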